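# A SHORT FINITENESS PROOF FOR THE PROJECTIVE PARTITIONING METHOD

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Grigoriadis' theorem that his partitioning method solves a differentiable convex program with linear block constraints in finitely many cycles. As in the original, each cycle minimizes exactly over a face of the feasible region, and the active constraint normals are linearly independent in the block variables.

The proof splits a feasible direction into two feasible directions. It needs no Lagrange multipliers, constraint qualification or strict descent lemma. An example shows that the original test for ending a cycle does not guarantee the exact minimization required. A corrected test is proved valid when the same independence holds at the points where it is applied.

## 1. Introduction

Many large convex programs separate into small independent blocks once a few coupling variables are fixed. Partitioning methods exploit this by alternating between the blocks and a reduced problem in the coupling variables.

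Rosen [2] introduced such a method for problems that are linear in the block variables. Grigoriadis [1] extended it to nonlinear blocks, eliminating their variables by means of a pseudoinverse. His main result [1, theorem 4.1] is that finitely many cycles suffice. The argument compares the Kuhn–Tucker systems of three problems to obtain an optimality test [1, theorem 3.1]. Under a constraint qualification, it then infers from a negative multiplier that each cycle strictly lowers the objective [1, lemma 4.1]. Finally it counts active sets. We know of no other proof of this theorem.

Here everything before the counting is replaced by the identity

$$(v,w)=(v+Rw,\,0)+(-Rw,\,w).$$

Geometrically, the second term moves along all the active hyperplanes. The first term therefore has the same effect on the active constraints as the whole step, although it moves only the block variables. If the whole step is feasible and points downhill, both terms are feasible directions and one of them points downhill.

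The ingredients have clear precedents. The two terms are the images of $(v,w)$ under the projections $I-T'$ and $T'$ of [1, (3.29) and appendix 1]. Adding directional derivatives is the usual way to pass from blockwise to joint optimality in coordinate descent (Warga [3], Tseng [4]). Counting active sets is standard in manifold and restriction methods (Zangwill [5], Geoffrion [6]), and a similar count appears in the critical region method of Guo et al. [7]. Our contribution is to observe that the projections preserve feasible directions, and that this fact alone yields both the optimality test and finiteness.

Section 2 states the problem. Sections 3 and 4 contain the whole proof, which uses no result of [1]. Section 5 is a supplement on computing the face minimum by reduced problems. The *Appendix* gives a numerical example showing that exact face minimization cannot be replaced by the test proposed for it in [1].

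## 2. The nonlinear problem (*P*)

Let $x\in\mathbb R^n$ collect the block variables, let $y\in\mathbb R^{n_0}$ be the coupling variables, and write $z=(x,y)$. A prime denotes transposition. Let $f$ be convex and differentiable on an open convex set $\Omega\subseteq\mathbb R^{n+n_0}$, and let $Y\subseteq\mathbb R^{n_0}$ be convex. The linear constraints have normals $a_i=(b_i,d_i)\in\mathbb R^n\times\mathbb R^{n_0}$. The problem is

*P*: Minimize $f$ over

$$S=\{z=(x,y)\in\Omega \mid y\in Y;\ a_i'z\le h_i,\ i=1,\dots,m\}. \tag{2.1}$$

This includes the problem of [1] with any number of blocks. Neither the block structure nor a description of $Y$ by inequalities will be needed.

As in [1], every minimum called for by an algorithm is assumed to be attained and found exactly. Attainment is automatic when $S$ is compact, as it is taken to be there.

For $z\in S$ and $E\subseteq\{1,\dots,m\}$, define the active set, the face determined by $E$, and the section at fixed $y$:

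$$I(z)=\{i\mid a_i'z=h_i\},$$

$$F(E)=\{z\in S\mid E\subseteq I(z)\},$$

$$X(z)=S\cap\bigl(z+(\mathbb R^n\times\{0\})\bigr).$$

In particular, $F(\emptyset)=S$.

## 3. The method

*Definition 3.1:* A set $E$ is *independent* if the vectors $b_i$, $i\in E$, are linearly independent. A point $z\in S$ is *regular* if $I(z)$ is independent. □

For independent $E$, let $B_E$ and $D_E$ have the columns $b_i$ and $d_i$, $i\in E$, and put

$$R_E=B_E(B_E'B_E)^{-1}D_E',\qquad L_E=\{(-R_Ew,\,w)\mid w\in\mathbb R^{n_0}\}, \tag{3.1}$$

with $R_\emptyset=0$. Since $B_E'R_E=D_E'$,

$$a_i's=0\quad\text{for all } i\in E,\ s\in L_E. \tag{3.2}$$

For regular $z$, define $M(z)=S\cap(z+L_{I(z)})$. By (3.2),

$$z\in M(z)\subseteq F(I(z)). \tag{3.3}$$

The problems called *PI*, *PII* and *MEP* in [1] are the minimizations of $f$ over $X(z)$, $M(z)$ and $F(I(z))$, respectively.

*Lemma 3.1:* Let $z\in F(E)$ be regular. If $z$ minimizes $f$ over $X(z)\cap F(E)$ and over $M(z)$, then it minimizes $f$ over $F(E)$. In particular, taking $E=\emptyset$, a regular point $z$ that minimizes $f$ over $X(z)$ and over $M(z)$ solves *P*.

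*Proof:* Let $z+s\in F(E)$, where $s=(v,w)$. With $R=R_{I(z)}$, write

$$s=s_1+s_2,\qquad s_1=(v+Rw,\,0),\qquad s_2=(-Rw,\,w).$$

For $i\in I(z)$, (3.2) gives $a_i's_2=0$. Hence $a_i's_1=a_i's\le0$, with equality if $i\in E$. Small steps from $z$ stay in $\Omega$ and violate no inactive constraint, and $y+\varepsilon w\in Y$ for $0\le\varepsilon\le1$ by convexity. Thus, for all small $\varepsilon>0$,

$$z+\varepsilon s_1\in X(z)\cap F(E),\qquad z+\varepsilon s_2\in M(z).$$

The two minimality assumptions give $\nabla f(z)'s_1\ge0$ and $\nabla f(z)'s_2\ge0$. By convexity of $f$,

$$f(z+s)-f(z)\ \ge\ \nabla f(z)'s_1+\nabla f(z)'s_2\ \ge\ 0.\qquad\square$$

## 4. The partitioning algorithm

A cycle solves *PI* and then minimizes over the face of the constraints found active. Exact minimization over this face is the requirement under which finiteness is asserted in [1]: see the discussion of *MEP* in its section 3, the proof of its lemma 4.1, and its section 6. The cycles are as follows.

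*Step 0.* Choose $z^0\in S$ and set $t=0$.

*Step 1.* Let $\bar z^t$ minimize $f$ over $X(z^t)$, and set $E^t=I(\bar z^t)$.

*Step 2.* If $\bar z^t$ minimizes $f$ over $M(\bar z^t)$, that is, if $w=0$ solves *PII*, stop.

*Step 3.* Let $z^{t+1}$ minimize $f$ over $F(E^t)$. Increase $t$ by one and go to step 1. □

*Theorem 4.1:* Under the assumptions of section 2, suppose that each $\bar z^t$ is regular. Then the algorithm stops at a solution of *P* within $N+1$ cycles, where $N\le2^m$ is the number of independent sets.

*Proof:* If the algorithm stops, $\bar z^t$ solves *P* by *lemma 3.1*.

Each minimization is over a set containing the current point, so $f$ never increases. Consequently, if $E^t=E^p$ for some $p<t$, then

$$f(\bar z^t)\le f(z^t)\le f(z^{p+1})=\min\{f(z)\mid z\in F(E^t)\}. \tag{4.1}$$

By (3.3), $\bar z^t$ then minimizes $f$ over $M(\bar z^t)$, and the algorithm stops. Among any $N+1$ independent sets, two coincide. □

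This completes the proof. The following remarks compare the statement with that of [1].

*Remark 4.1:* The stopping test of [1] also asks for nonnegative multipliers. At $\bar z^t$ with $w=0$, these are $u=-(B'B)^{-1}B'\nabla_xf(\bar z^t)$, where $B=B_{E^t}$. The condition holds automatically. Indeed, for a unit vector $e_i$, the vector $v=-B(B'B)^{-1}e_i$ satisfies $B'v=-e_i$. So $(v,0)$ is a feasible direction for *PI*, and $u_i=\nabla_xf(\bar z^t)'v\ge0$.

*Remark 4.2:* Regularity of $\bar z^t$ is a standing assumption of [1], whose formulas (3.4) and (3.25) take the full active set and invert $B'B$. Its lemma 4.1, however, states independence at $z^t$. Regularity there serves equally well.

To see this, suppose only that $z^t$ is regular for $t\ge1$, and that step 1 returns $z^t$ whenever $z^t$ already solves *PI*, as a descent method does. If $\bar z^t$ is not regular, take for $E^t$ any maximal independent subset of $I(\bar z^t)$ and skip step 2. When $E^t=E^p$, equality holds throughout (4.1), since $\bar z^t\in F(E^t)$. Hence $\bar z^t=z^t$ is regular, $E^t=I(\bar z^t)$, and the algorithm stops as before.

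*Remark 4.3:* Independence must refer to the $b_i$ and not merely to the $a_i$. Consider minimizing $x+y$ subject to $0\le x\le2$ and $x\ge y$, with $Y=[-1,1]$. The origin solves *PI*, and its two active normals $a_i$ are independent. The origin also minimizes $f$ on the face $x=y$. The variant in *remark 4.2* can select this face forever, although $f(0,-1)<f(0,0)$.

## 5. Minimization in the face $F(E^t)$

*Theorem 4.1* holds however step 3 is carried out. In [1] it is carried out by "subcycles" of reduced problems, with an acceleration procedure credited there to Rosen. Steps (a) and (b) below are that procedure, and step (c) is our addition.

*Definition 5.1:* Put $E=E^t$, $z=\bar z^t$ and $L=L_E$. The *corrected subcycle procedure* is:

(a) Replace $z$ by a minimizer of $f$ over $S\cap(z+L)$.

(b) If $z$ minimizes $f$ over $X(z)\cap F(E)$, go to (c). Otherwise let $z+(c,0)$ be a minimizer. Replace $z$ by this point and $L$ by $L+\operatorname{span}\{(c,0)\}$, and go to (a).

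(c) If $L_{I(z)}\subseteq L$, return $z^{t+1}=z$. Otherwise replace $L$ by $L+L_{I(z)}$ and go to (a). □

*Theorem 5.1:* Under the assumptions of section 2, let $E$ be independent with $q$ elements, and let $z$ be regular whenever (c) is entered. Then the procedure returns a minimizer of $f$ over $F(E)$ after at most $n-q+1$ executions of (a).

*Proof:* The subspace $Q=\{s\mid a_i's=0,\ i\in E\}$ has dimension $n+n_0-q$. By (3.2), every step preserves $z\in F(E)$ and $L\subseteq Q$.

Each return to (a) strictly enlarges $L$. This is clear in (c). In (b), the point $z$ minimizes $f$ over $S\cap(z+L)$, while $z+(c,0)$ is feasible and strictly better, so $(c,0)\notin L$. Since initially $\dim L=n_0$, there are at most $n-q$ returns.

On exit, $z$ minimizes $f$ over $X(z)\cap F(E)$ and over $S\cap(z+L)\supseteq M(z)$. *Lemma 3.1* completes the proof. □

Step 2a of [1, section 4] declares the face minimum found as soon as (b) makes no move. If $I(z)=E$ at that moment, the test in (c) passes and the two procedures agree. If further constraints have become active, the declaration can be wrong. The *Appendix* shows that finiteness can then fail, even when every feasible point is regular. The theorem of [1] is therefore true with the exact face minimization that its proof assumes, but false if step 2a is accepted as a substitute for it.

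## Appendix

### A numerical example

Take two blocks with one variable each, let $Y=\mathbb R^2$, and minimize

$$f=9(y_1+y_2)^2+(x_1-9y_1-11y_2)^2+(x_2-11y_1-9y_2)^2$$

subject to

$$\sigma_1=8y_1+11y_2-x_1\ge0,\qquad \sigma_2=11y_1+8y_2-x_2\ge0.$$

The $b_i$ are the two unit vectors, so every feasible point is regular. In terms of the slacks,

$$f=9(y_1+y_2)^2+(\sigma_1+y_1)^2+(\sigma_2+y_2)^2.$$

The unique solution of *P* is the origin, where $f=0$, and *PI* is solved by $\sigma_i=\max(0,-y_i)$.

Start with $y^0=(2,-4)$. Then *PI* gives $\sigma=(0,4)$, $\bar x^0=(-28,-14)$ and $E^0=\{1\}$. By (3.1), *PII* keeps $\sigma_1=0$ and $x_2=-14$. It therefore minimizes the strictly convex function

$$9(y_1+y_2)^2+y_1^2+(14+11y_1+9y_2)^2$$

subject to $\sigma_2=14+11y_1+8y_2\ge0$. The gradient vanishes at $y^1=(-2,1)$, where $\sigma_2=0$. The resulting point is

$$z^1=(-5,-14,-2,1),\qquad f(z^1)=14.$$

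With $y=y^1$ and $\sigma_1=0$ fixed, step (b) minimizes $(\sigma_2+1)^2$ over $\sigma_2\ge0$ and makes no move. Step 2a of [1] now ends the cycle, although $F(\{1\})$ contains the origin.

The vector $y^1$ is $y^0$ with its components exchanged and halved. The problem is symmetric under exchange of the indices 1 and 2, its feasible region is a cone, and $f$ is homogeneous of degree two. Each later cycle thus repeats the previous one at half the scale with the indices exchanged, and

$$f(z^t)=14\cdot4^{1-t}>0\qquad\text{for all }t\ge1.$$

The *PII* step is never zero, so the algorithm never stops. Adding the bounds $|x_i|\le100$ and taking $Y=[-100,100]^2$ makes $S$ compact without changing any iterate.

The corrected procedure instead adjoins $L_{\{1,2\}}$ at $z^1$. The set $z^1+L_{\{1,2\}}$ is the plane $\sigma_1=\sigma_2=0$, so the next execution of (a) reaches the origin.
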